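\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\fav}{f_{\text{av}}}
\def\e{\varepsilon}

\title{\LARGE \bf Stability of Slow-Fast Nonlinear Dynamics:\\ A Short Proof for the Moving Equilibrium Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Tran, Liberzon, and Shim on nonlinear systems with a fast periodic input and a slow input, both of which may jump. The theorem gives semi-global practical stability of the moving equilibrium of the average system. It assumes that the frozen average systems have a Lyapunov function with quadratic-type bounds, that the total variation of the slow input grows slowly enough, and that the period is short enough. We replace the state and the slow input by their means over the most recent period. This removes the oscillations and the jumps together and preserves the bound on the total variation, leaving one scalar differential inequality. The variation threshold and the decay rate are those of the original theorem. A switched system illustrates the argument.
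\end{abstract}

\section{INTRODUCTION}
This paper concerns the system
\begin{equation}\label{eq:sys}
\dot x(t)=f(x(t),u_s(t),u_f(t/\e)),
\end{equation}
with state $x\in\RR^n$, slow input $u_s\in\RR^m$, fast input $u_f\in\RR^l$, and a small parameter $\e>0$. Each kind of time variation has its classical theory: frozen-time Lyapunov functions for the slow one~\cite[Section~9.6]{khalil}, and averaging for the fast one~\cite[Chapter~10]{khalil}. When they act together, two features complicate the analysis:
\begin{itemize}
\item $u_s$ may jump, as in a switched system, so a bound on $\dot u_s$ cannot express its slowness. Following~\cite{gao}, one bounds its total variation instead;
\item the equilibrium of the average system may depend on $u_s$, so every change in $u_s$ forces the tracking error.
\end{itemize}

Moving equilibria with continuous $u_s$ were treated in~\cite{choi}. Jumps with a common equilibrium were treated in~\cite{lslin} for linear systems and in~\cite{lsnon} for nonlinear ones. Tracking estimates for continuously moving sets of equilibria appear in~\cite{saoud}. Tran, Liberzon, and Shim~\cite[Theorem~1]{tls} proved practical stability of system~\eqref{eq:sys} with both features present, and theirs is the only proof of that theorem known to us. It constructs and inverts a near-identity change of coordinates, which turns~\eqref{eq:sys} into an impulsive system. A Lyapunov function is estimated along flows and, by a separate limiting argument, across jumps. The two estimates are then iterated, and the resulting sums are bounded by a calculation that~\cite{tls} describes as lengthy and omits.

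Our proof needs none of these steps. We take the sliding means, over one period of the fast input, of the state, the slow input, and its accumulated variation. The mean state satisfies the average system up to a remainder that we bound directly. The mean input has no jumps and obeys the \emph{same} variation bound as $u_s$. One differential inequality therefore holds along the whole trajectory. Adding a constant to the Lyapunov function makes the forcing in this inequality constant, and it can then be integrated at once.

Sliding means of the state are well established. They underlie averaged models of power converters~\cite{snlv}, and integration over the most recent period is the starting point of the time-delay approach to averaging of Fridman and Zhang~\cite{fz}, the closest method to ours. Another alternative to the change of coordinates is to sample the Lyapunov function~\cite{ap}. The use of $\sqrt V$ is standard~\cite[Chapter~9]{khalil}, and its regularization appears in~\cite{tls}. What we add is the use of the same window for the slow input and its variation, together with the shift of the Lyapunov function. The theorem itself is due to~\cite{tls}.

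\emph{Notations:} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the matrix norm it induces. A function $[0,\infty)\to[0,\infty)$ is of class $\K$ if it is continuous, strictly increasing, and zero at zero. Relations involving time derivatives hold almost everywhere.

\section{MAIN RESULT}
We use the hypotheses of~\cite{tls}, except that we drop its requirement that $\partial f/\partial x$ and $\partial f/\partial u_s$ be $C^1$ in $x$.

\begin{assumption}[System~\eqref{eq:sys}]\label{ass_f}
$f$ is continuously differentiable.
\end{assumption}

\begin{assumption}[Fast input]\label{ass_fast}
$u_f$ has period $T>0$ and is piecewise continuous, hence bounded.
\end{assumption}

The \emph{average system} is $\dot x=\fav(x,u_s)$, where
\begin{equation}\label{eq:fav}
\fav(x,u):=\frac1T\int_0^T f(x,u,u_f(s))\,ds.
\end{equation}

\begin{assumption}[Slow input]\label{ass_slow}
The values of $u_s$ lie in a compact convex set $\Gamma\subset\RR^m$. The signal is right-continuous with left limits and jumps finitely often in bounded time. Between jumps it is $C^1$, with $|\dot u_s|$ Riemann integrable.
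\end{assumption}

\begin{assumption}[Average system]\label{ass_av}
For each $u\in\Gamma$, the field $\fav(\cdot,u)$ has an isolated zero $\varphi(u)$, and $\varphi$ is $C^1$ on $\Gamma$. With $g(z,u):=\fav(z+\varphi(u),u)$, some $C^1$ function $V:\RR^n\times\RR^m\to\RR$ and constants $c_1,\dots,c_5>0$ satisfy, on $\RR^n\times\Gamma$,
\begin{equation}\label{eq:V}
\begin{gathered}
c_1|z|^2\le V\le c_2|z|^2,\qquad \frac{\partial V}{\partial z}\,g\le-c_3|z|^2,\\
\left|\frac{\partial V}{\partial u}\right|\le c_4|z|^2,\qquad
\left|\frac{\partial V}{\partial z}\right|\le c_5|z|.
\end{gathered}
\end{equation}
\end{assumption}

Fix $c_0,c_6>0$ with $|\varphi|\le c_0$ and $\|\partial\varphi/\partial u\|\le c_6$ on $\Gamma$. By convexity of $\Gamma$, the map $\varphi$ is $c_6$-Lipschitz.

\begin{definition}[Total variation~\cite{gao}]\label{def_tv}
For $0\le t_1\le t_2$, set
\[
\int_{t_1}^{t_2}\|du_s\|:=\int_{t_1}^{t_2}|\dot u_s(t)|\,dt+\sum_{d}|u_s(d)-u_s(d^-)|,
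\]
where $d$ runs over the jump times in $(t_1,t_2]$.
\end{definition}

\begin{theorem}[Stability of system~\eqref{eq:sys}, \cite{tls}]\label{theo}
Let Assumptions~\ref{ass_f}--\ref{ass_av} hold. Let $0\le\mu<\frac{c_1c_3}{c_2c_4}$ and $\alpha\ge0$ satisfy
\begin{equation}\label{eq:tv}
\int_{t_1}^{t_2}\|du_s\|\le\mu(t_2-t_1)+\alpha,\qquad 0\le t_1\le t_2,
\end{equation}
and put $\lambda:=\frac12\big(\frac{c_3}{c_2}-\frac{c_4}{c_1}\mu\big)>0$. For each $R>0$ there are $\e^\star,\rho>0$ and class-$\K$ functions $\psi_1,\psi_2$ with the following property. If $0<\e<\e^\star$ and $|x(0)|\le R$, then the solution of~\eqref{eq:sys} exists for all $t\ge0$ and obeys
\begin{multline}\label{eq:main}
|x(t)-\varphi(u_s(t))|\le\rho e^{-\lambda t}|x(0)-\varphi(u_s(0))|\\
+c_6\psi_1(\mu+\alpha)+\psi_2(\mu+\alpha+\e).
\end{multline}
\end{theorem}

Thus the state approaches a tube around $\varphi(u_s(t))$ at rate $\lambda$. The proof gives linear $\psi_1,\psi_2$ that remain valid when $\mu$ and $\alpha$ are reduced (Remark~\ref{rem_const}). The radius of the tube is therefore $O(\mu+\alpha+\e)$.

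\section{PROOF OF THEOREM~\ref{theo}}
We derive the dynamics of the sliding means, bound a Lyapunov function along them, and return to $x$. Throughout, we write $u$ for $u_s$ and set
\begin{gather*}
a:=\frac{c_3}{2c_2},\qquad b:=\frac{c_4}{2c_1},\qquad k:=\frac{c_5}{2c_1},\\
\rho:=e^{b\alpha}\sqrt{c_2/c_1}\ge1,\qquad
\gamma:=e^{b\alpha}(\alpha+\mu/\lambda),
\end{gather*}
so that $\lambda=a-b\mu$.

\subsection{Preliminaries and Sliding Means}
Let $B\subset\RR^n$ be the closed ball about the origin of radius
\[
r:=c_0+\rho(R+c_0)+c_6(\alpha+k\gamma)+1\ \ge\ R+1.
\]
Let $M>0$ bound $|f|$, $\|\partial f/\partial x\|$, and $\|\partial f/\partial u\|$ for $x\in B$, $u\in\Gamma$, and all values of $u_f$. Put $h:=\e T$ and suppose that $Mh<1$.

Extend $u_f$ to negative times periodically, and $u$ by the constant $u(0)$. Since $|x(0)|\le r-1$ and the speed in $B$ is at most $M$, the solution continues backward to time $-h$ inside $B$. Fix any $t^\star>0$ such that $x$ exists and stays in $B$ on $[-h,t^\star]$. The estimates involving $x$ below are for $t\in[0,t^\star]$.

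Let $S(t):=\int_0^t\|du\|$ for $t\ge0$, and $S(t):=0$ for $t<0$. Total variation is additive over adjacent intervals, so~\eqref{eq:tv} gives, for all real $s\le t$,
\begin{equation}\label{eq:S}
|u(t)-u(s)|\le S(t)-S(s)\le\mu(t-s)+\alpha.
\end{equation}
Define
\begin{gather*}
\bar x(t):=\frac1h\int_{t-h}^t x(s)\,ds,\qquad
\bar u(t):=\frac1h\int_{t-h}^t u(s)\,ds,\\
\nu(t):=\frac{S(t)-S(t-h)}{h}\ge0.
\end{gather*}
The means $\bar x$ and $\bar u$ are Lipschitz in $t$, and by convexity they lie in $B$ and $\Gamma$, respectively. We have $\dot{\bar u}(t)=(u(t)-u(t-h))/h$, so $|\dot{\bar u}|\le\nu$. Likewise, $\nu$ is the derivative of the sliding mean of $S$. Hence, for $s\le t$,
\begin{align}
\int_s^t\nu(\theta)\,d\theta&=\frac1h\int_0^h\big(S(t-\theta)-S(s-\theta)\big)\,d\theta\notag\\
&\le\mu(t-s)+\alpha.\label{eq:nu}
\end{align}
On the window $[t-h,t]$, two values of $x$ differ by at most $Mh$, and two values of $u$ by at most $h\nu(t)$. So, for every $s$ in this window,
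\begin{equation}\label{eq:window}
\begin{aligned}
|x(s)-\bar x(t)|&\le Mh,\\
|u(s)-\bar u(t)|&\le h\nu(t)\le\alpha+\mu h.
\end{aligned}
\end{equation}
The window is exactly one period of $s\mapsto u_f(s/\e)$. By~\eqref{eq:sys} and~\eqref{eq:fav},
\begin{align*}
\dot{\bar x}(t)&=\frac1h\int_{t-h}^t f(x(s),u(s),u_f(s/\e))\,ds,\\
\fav(\bar x(t),\bar u(t))&=\frac1h\int_{t-h}^t f(\bar x(t),\bar u(t),u_f(s/\e))\,ds.
\end{align*}
By~\eqref{eq:window}, the two integrands differ by at most $M(Mh+h\nu(t))$. Since also $|\frac{d}{dt}\varphi(\bar u)|\le c_6\nu$, the error $z:=\bar x-\varphi(\bar u)$ satisfies
\begin{equation}\label{eq:z}
|\dot z-g(z,\bar u)|\le(c_6+Mh)\nu+M^2h.
\end{equation}

\subsection{Boundedness of the Lyapunov Function}
Let $W:=\sqrt{V(z,\bar u)/c_1+h^2}$. This function of $t$ is Lipschitz because $h>0$, and
\begin{equation}\label{eq:sand}
\max\{|z|,h\}\le W\le\sqrt{c_2/c_1}\,|z|+h.
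\end{equation}
The chain rule and~\eqref{eq:V} give
\[
W\dot W\le-a(W^2-h^2)+b\nu|z|^2+k|z|\,|\dot z-g(z,\bar u)|.
\]
Dividing by $W$ and using~\eqref{eq:z} and~\eqref{eq:sand}, we obtain
\[
\dot W\le(b\nu-a)W+p\nu+q,
\]
where $p:=k(c_6+Mh)$ and $q:=(a+kM^2)h$.

The shift $U:=W+p/b$ absorbs the term $p\nu$:
\begin{equation}\label{eq:U}
\dot U\le(b\nu-a)U+q+ap/b.
\end{equation}
By~\eqref{eq:nu}, $\exp\int_s^t(b\nu-a)\le e^{b\alpha}e^{-\lambda(t-s)}$. Variation of constants in~\eqref{eq:U}, followed by $a/\lambda\ge1$, therefore yields
\begin{align*}
U(t)&\le e^{b\alpha}\Big[e^{-\lambda t}U(0)+\frac{1-e^{-\lambda t}}{\lambda}\Big(q+\frac{ap}{b}\Big)\Big]\\
&\le e^{b\alpha}\Big[e^{-\lambda t}W(0)+\frac q\lambda+\frac a\lambda\cdot\frac pb\Big].
\end{align*}
Subtract $p/b$, and use $a/\lambda=1+b\mu/\lambda$ and $e^{b\alpha}-1\le b\alpha e^{b\alpha}$. This gives
\begin{equation}\label{eq:W}
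W(t)\le e^{b\alpha}\big(e^{-\lambda t}W(0)+q/\lambda\big)+\gamma p.
\end{equation}

\subsection{Stability of System~\eqref{eq:sys}}
Write $E(t):=|x(t)-\varphi(u(t))|$. From~\eqref{eq:window}, \eqref{eq:sand}, and $\bar u(0)=u(0)$,
\begin{align*}
E(t)&\le W(t)+Mh+c_6(\alpha+\mu h),\\
W(0)&\le\sqrt{c_2/c_1}\,\big(E(0)+Mh\big)+h.
\end{align*}
Combining these with~\eqref{eq:W}, we find on $[0,t^\star]$ that
\begin{equation}\label{eq:explicit}
E(t)\le\rho e^{-\lambda t}E(0)+c_6(\alpha+k\gamma)+Ch,
\end{equation}
where
\[
C:=(1+\rho+k\gamma)M+c_6\mu+e^{b\alpha}\Big(1+\frac{a+kM^2}{\lambda}\Big)
\]
depends on neither $\e$ nor $t^\star$.

Take $\e^\star:=1/(CT)$. For $\e<\e^\star$ we have $Mh\le Ch<1$, as supposed above. Since $E(0)\le R+c_0$, estimate~\eqref{eq:explicit} and the choice of $r$ give $|x(t^\star)|\le c_0+E(t^\star)<r$. A first positive time at which $|x|=r$ would be an admissible $t^\star$, so there is no such time. The solution thus stays in $B$, exists for all $t\ge0$, and satisfies~\eqref{eq:explicit} throughout. This implies~\eqref{eq:main} with
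\[
\psi_1(s):=\big(1+ke^{b\alpha}(1+1/\lambda)\big)s,\qquad \psi_2(s):=CTs,
\]
and proves Theorem~\ref{theo}.\hfill$\blacksquare$

\begin{remark}[Constants]\label{rem_const}
Reducing $\mu$ or $\alpha$ does not increase $1/\lambda$, $\rho$, $\gamma$, or $r$. The same $M$ can then be kept, and neither $C$ nor the slope of $\psi_1$ increases. Hence one choice of $\e^\star,\rho,\psi_1,\psi_2$ serves all smaller $\mu,\alpha$ and all slow inputs admissible for them.

The explicit bound in the proof of~\cite{tls} has the same $\rho$ and $\lambda$, and its offset as $\e\to0$ is $2kc_6\gamma$. Our offset $c_6(\alpha+k\gamma)$ is no larger. Indeed, $\alpha\le\gamma$, and $k\ge1$ because~\eqref{eq:V} implies $c_1|z|^2\le V\le c_5|z|^2/2$.
\end{remark}

\begin{remark}[Role of periodicity]\label{rem_np}
Assumption~\ref{ass_fast} can be replaced by the existence of a uniform average. Suppose that $u_f$ is bounded and piecewise continuous on $\RR$, and that
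\[
\frac1\tau\int_{t-\tau}^t f(x,u,u_f(s))\,ds\to\fav(x,u)\quad\text{as }\tau\to\infty,
\]
uniformly for $t\in\RR$, $u\in\Gamma$, and $x$ in bounded sets. Keep the other hypotheses of Theorem~\ref{theo}, with this $\fav$. Let $\eta(\e)$ be the supremum over $t\in\RR$ and $(x,u)\in B\times\Gamma$ of the error in this limit at $\tau=1/\sqrt\e$.

Repeat the proof with $h:=\sqrt\e$; it never differentiates $\fav$. The right side of~\eqref{eq:z} gains the term $\eta(\e)$, so $q$ gains $k\eta(\e)$. The term $Ch$ in~\eqref{eq:explicit} becomes
\[
C\sqrt\e+ke^{b\alpha}\eta(\e)/\lambda,
\]
which tends to $0$ with $\e$. Once it is below $1$, the same first-exit argument gives this version of~\eqref{eq:explicit} for all $t\ge0$.
\end{remark}

\section{ILLUSTRATION: SWITCHED SYSTEM}
Take the scalar system with four modes
\[
\dot x(t)=-x(t)+u_s(t)+u_f(t/\e).
\]
Here $u_s$ alternates between $0$ and $\delta>0$ every $\tau_d$ time units. The input $u_f$ has period $2$ and equals $1$ on $[0,1)$ and $-1$ on $[1,2)$. Then $\Gamma=[0,\delta]$, $\varphi(u)=u$, and~\eqref{eq:tv} holds with $\mu=\delta/\tau_d$ and $\alpha=\delta$. Theorem~\ref{theo} applies with $V=z^2$, $c_1=c_2=c_6=1$, $c_3=c_5=2$, and any $c_4\in(0,2/\mu)$.

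With $h=2\e<\tau_d$, the means satisfy the average system exactly: $\dot{\bar x}=-\bar x+\bar u$. Each switch of $u_s$ becomes a ramp of $\bar u$ of duration $h$, on which $\nu=\delta/h$. The ramps steepen without bound as $\e\to0$, but each contributes just $\delta$ to the integral in~\eqref{eq:nu}. This is why the Lyapunov estimate is uniform in $\e$.

The example also shows that the linear dependence on small $\alpha$ and $\e$ in~\eqref{eq:explicit} cannot be improved. The error $x-u_s$ jumps by $\delta$ at every switch, so $\limsup_{t\to\infty}E(t)\ge\alpha/2$ for all $\tau_d$ and $\e$. If $u_s$ is held constant instead, the error converges to a periodic function whose amplitude $A$ solves $A=1-(1+A)e^{-\e}$. Thus $A=\tanh(\e/2)$.

\section{CONCLUSION}
Taking sliding means of both the state and the slow input reduces the practical stability theorem of~\cite{tls} to the scalar inequality~\eqref{eq:U}. The proof needs no coordinate inversion, jump estimate, or summation over switching times. It keeps the original variation threshold, decay rate, and overshoot, and it uses only first derivatives of $f$. With a longer window, it also covers bounded non-periodic fast inputs that have a uniform average in the sense of Remark~\ref{rem_np}, a case of the extension proposed in~\cite{tls}.

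\end{document}
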